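\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\Gr}{\mathsf{G}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}

\title{\bf When Forecasts Are Not Needed: The Index Policy for\\ Identical G-AIMD Users with Changing Capacity and Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by links and charging stations whose operating conditions keep changing, we study impulsive control of identical Generalized Additive Increase Multiplicative Decrease (G-AIMD) users with sublinear increase, under the $\alpha$-fairness criterion. The capacity and the number of users may vary arbitrarily fast. We assume that the capacity per user is bounded away from zero, that entry rates lie in a fixed compact range, and that each departing user is chosen uniformly at random. The index policy reduces the largest rate whenever the capacity is reached, and uses no forecast. We prove that it is asymptotically optimal in all such scenarios, on every finite horizon and against a controller that knows the future capacity and population, if and only if $\alpha$ lies in an explicit interval. For classical AIMD the interval is $[1,2]$, from proportional fairness to delay fairness. Outside the interval no online policy has this property. Inside it, and without departures, the total loss per unit time is bounded independently of the number of users.
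\end{abstract}

\section{Introduction}

Additive Increase Multiplicative Decrease (AIMD) lets many users share a resource with very little signalling. It underlies TCP congestion control and has also been proposed for power grids and electric vehicle charging \cite{CKSW}. In its generalized form (G-AIMD), the rate of a user grows as $\dot x=ax^\gamma$ and is multiplied by $b\in(0,1)$ on receipt of a signal. Choosing the signals so as to maximize the time integral of the $\alpha$-fairness function \cite{MW} is an impulsive control problem \cite{AHPZ}.

Avrachenkov, Piunovskiy and Zhang \cite{APZ} added a capacity constraint to this problem and derived a Whittle-type index policy \cite{W}. For identical users it reduces the largest rate whenever the link is full, a rule also studied in \cite{AERT}. With constant capacity and a fixed population, they proved its asymptotic optimality from every initial state for AIMD, and from states near equilibrium for $0<\gamma<1$. They also noticed that the index does not involve the number of users, and suggested that it might work well when this number changes over time. That is the usual situation in applications. Flows and vehicles come and go, and the available capacity follows priority traffic or renewable generation.

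In such a setting there is no steady state, and the natural benchmark is a controller that knows the future. Its knowledge looks valuable, because rates can fall instantly but recover only slowly. The standard results on restless bandits do not bound this advantage. The asymptotic optimality theorems of \cite{WW,V} concern time-homogeneous models and assume a global attractor. Finite-horizon policies can handle time-dependent budgets, but they are computed from the future budgets \cite{ZJW,BS} or from their law \cite{BZ}. Online analyses of congestion control give constant factors for flow time with extra resources \cite{EDD}, or nearly maximal throughput when connections last long enough \cite{GY}. Greedy rules are known to be optimal in some symmetric scheduling models \cite{ALJZK,KSUSM}, but a multiplicative reduction destroys the order on which a direct comparison would rest. For $b=1/2$, it turns the even allocation $(3,3)$ into $(3,1.5)$ and the uneven allocation $(4,2)$ into $(2,2)$.

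In this work we determine exactly when identical users can be controlled without forecasts. For $\gamma\in[0,1)$ put
\begin{equation}\label{eq:alpha}
\rho=\frac{b^\gamma-b}{1-b},\qquad
\alpha_-=1-\frac{\gamma}{2}+\sqrt{\frac{\gamma^2}{4}+(1-\gamma)(1-\rho)}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) says that the index policy asymptotically matches the clairvoyant controller in all scenarios if and only if
\[
\alpha_-\le\alpha\le 2-\gamma ,
\]
and that for any other $\alpha$ no online policy does. The scenarios are defined in the next section. They have a finite horizon, a capacity per user bounded away from zero, entry rates in a compact range, and uniformly chosen departing users. For AIMD the interval is $[1,2]$ whatever $b$ is. For Compound TCP ($\gamma=3/4$, $b=1/2$) it is much narrower, about $[1.21,1.25]$.

The contributions are organized as follows. In Section~\ref{sec:relaxed} we show that, for $\alpha$ in the interval, \emph{every} sequence of thresholds is optimal for some nonnegative prices. In Section~\ref{sec:hard} we apply this to the thresholds that the index policy happens to produce. Building a dual solution from the run of an online algorithm is the method of dual fitting \cite{AGK}. The new ingredient is an invariant class of value functions that makes the fitting possible. The bounds are non-asymptotic. For instance, for a fixed population of identical AIMD users with $b=1/2$ and proportional fairness, the loss of all users together is below $0.85$ per unit time, for any initial state and however fast the capacity varies. With departures we obtain $O(\sqrt N\ln N)$ for $N$ users and a fixed horizon. Section~\ref{sec:sharp} proves that the interval is exact. We note that the range $1<\alpha<2$ appears in \cite{AHPZ} as an assumption for a discounted single-user AIMD problem with a constant price. In Section~\ref{sec:net} we show that forecasts do matter when users have different speeds. Nevertheless, in a network of several classes without departures, each with $\alpha$ in its interval, they are needed only to divide capacity between the classes. Section~\ref{sec:conc} lists open questions.

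\section{Model and problem formulation}

Fix $\gamma\in[0,1)$, $b\in(0,1)$ and $\alpha>0$. Between impulses the rate of user $k$ satisfies $\dot x_k=ax_k^\gamma$, and an impulse replaces $x_k$ by $bx_k$. Several impulses may be applied at one instant. We rescale time so that $a=1$. The flow is then
\[
\phi_h(x)=\bigl(x^{1-\gamma}+(1-\gamma)h\bigr)^{1/(1-\gamma)}.
\]
The ratio $\phi_h(x)/x$ is nonincreasing in $x$, and $\phi_h'(x)=(\phi_h(x)/x)^\gamma$. Hence $\phi_h$ is increasing and concave, and it is affine if $\gamma=0$. The utility is $U(x)=x^{1-\alpha}/(1-\alpha)$, with $U(x)=\ln x$ for $\alpha=1$.

\begin{defi}
A scenario consists of a horizon $T$ and the following data.
\begin{itemize}
\item[(a)] Finitely many users. User $k$ arrives at time $r_k\in[0,T]$ with rate $e_k>0$.
\item[(b)] A finite list of departure times, possibly with repetitions. At each of them one user leaves, chosen uniformly among those present and independently of the past.
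\item[(c)] A capacity $c:[0,T]\to(0,\infty]$ with $\liminf_{t'\downarrow t}c(t')\ge c(t)$ for $t<T$.
\end{itemize}
The number $N(t)$ of users present is deterministic, and we require
\[
s:=\inf_t c(t)/N(t)>0 .
\]
The scenario is $R$-bounded if $s\ge 1/R$ and $1/R\le e_k\le R$ for all $k$.
\end{defi}

Independent exponential lifetimes with a common rate fit (b) after conditioning on the arrival and departure times. At any one instant, departures come first, then arrivals, then impulses. We write $x_k(t)$ for the rate after all of these, and $X(t)=\sum_kx_k(t)$. Sums involving $x_k(t)$ run over the users present.

A policy $u$ applies finitely many impulses and may be randomized. It may use the whole scenario. The only thing it does not know in advance is which users will be chosen to leave. Its performance is
\[
J(u)=E^u\Bigl[\int_0^T\sum_k U(x_k(t))\,dt\Bigr].
\]
Let $J_H$ be the supremum of $J(u)$ under the hard constraint $X(t)\le c(t)$ for all $t$. Let $J_R\ge J_H$ be the supremum under the relaxed constraint $E^u[X(t)]\le c(t)$ for all $t$.

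\begin{defi}
An online policy assigns to each scenario a policy satisfying the hard constraint, in such a way that the law of the trajectory on $[0,t)$ depends only on $T$ and on the part of the scenario before $t$. Its regret in a scenario is $J_H-J(u)$. It is universally asymptotically optimal if, for all $T$ and $R$, its largest regret over $R$-bounded scenarios with horizon $T$ and $N$ users in total is $o(N)$ as $N\to\infty$.
\end{defi}

The \emph{index policy} $u_{ind}$ acts whenever $X\ge c(t)$. It then repeatedly applies an impulse to a largest rate until $X<c(t)$. It is online and uses none of $\alpha,\gamma,b,T$. By (c), after any instant with $X<c$, the next instant with $X\ge c$, if there is one, is attained and is strictly later. Each impulse hits a rate of at least $s$, and total growth is bounded, so there are finitely many impulses.

Let $t_1<\dots<t_p$ be the instants at which $u_{ind}$ acts, called epochs. Let $\theta_j$ be the rate hit by the last impulse at $t_j$. We say that a trajectory \emph{follows the thresholds} $(t_j,\theta_j)$ if impulses occur only at the $t_j$, each impulse at $t_j$ hits a rate of at least $\theta_j$, and $x_k(t_j)\le\theta_j$ for all $k$. The trajectory of $u_{ind}$ follows its own thresholds. Since the load was at least $c(t_j)$ before the last impulse at $t_j$,
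\begin{equation}\label{eq:slack}
\theta_j\ge s,\qquad c(t_j)-X(t_j)\le(1-b)\theta_j .
\end{equation}

We shall use the constants
\[
\sigma=2-\alpha-\gamma,\qquad m=\frac1{1-b}\int_b^1y^{\sigma-1}dy>0 .
\]
Note that $0<\rho\le1$ and that $\alpha_-$ is the larger root of $\alpha(2-\gamma-\alpha)=(1-\gamma)\rho$. We have $1\le\alpha_-<2-\gamma$, and $\alpha_-=1$ exactly when $\gamma=0$.

\begin{assumption}\label{as}
$\alpha_-\le\alpha\le2-\gamma$. Equivalently, $\alpha\ge1$ and $0\le\alpha\sigma\le(1-\gamma)\rho$.
\end{assumption}

\section{Control in the relaxed case with time-varying prices}\label{sec:relaxed}

Once the relaxed constraint is priced, the users decouple. For a single-user value function $V:(0,\infty)\to\mathbb R$, put
\[
D_V(x)=V(x)-V(bx),\qquad \Psi_V(x)=\frac{D_V(x)}{(1-b)x}.
\]
Thus $\Psi_V$ is the cost of an impulse per unit of capacity released. It plays the role of the index, but it depends on the future. We show that it is always nonnegative and nonincreasing. The first property means that early impulses do not pay, and the second that the largest rate is the cheapest one to reduce. To propagate them backwards in time we need a third property.

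\begin{defi}
Let $F$ be a primitive of $x^{-\gamma}U(x)$. The class $\K$ consists of the functions $V$ such that
\begin{itemize}
\item[(a)] $\Psi_V$ is nonnegative and nonincreasing;
\item[(b)] $V+F$ is convex and, if $\gamma>0$, nonincreasing.
\end{itemize}
\end{defi}

The class $\K$ is convex and closed under pointwise limits. Under Assumption~\ref{as}, $F$ is convex, and it is decreasing if $\gamma>0$. Hence $0\in\K$, and $\K$ is closed under multiplication by constants in $[0,1]$.

Put $A(x)=\Psi_F(x)-F'(bx)$ and $B(x)=F'(x)-\Psi_F(x)$. Comparing the one-sided derivatives of the convex function $V+F$ with its chords on $[bx,x]$ and $[x,x/b]$ gives, for $V\in\K$,
\begin{equation}\label{eq:chord}
\Psi_V(x)-B(x)\le V'(x)\le\Psi_V(x/b)+A(x/b).
\end{equation}

\begin{lemma}\label{lem:id}
For $\alpha\ne1$,
\begin{align*}
H_0(x)&:=\Psi_U(x)-\rho x^{\gamma-1}A(x)=\frac{m(\rho-\sigma)}{\alpha-1}\,x^{-\alpha},\\
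H_1(x)&:=\Psi_U'(x)+\rho x^{\gamma-2}\bigl[(1-\gamma)A(x)+bxF''(bx)\bigr]
=\frac{m\bigl(\alpha\sigma-(1-\gamma)\rho\bigr)}{\alpha-1}\,x^{-\alpha-1},\\
H_2(x)&:=D_U(x)+(1-b)\rho x^\gamma B(bx)=Kx^{1-\alpha},
\qquad K:=\frac{(1-b)m(\rho b^{\sigma-1}-\sigma)}{\alpha-1}.
\end{align*}
For $\alpha=1$ and $\gamma=0$ we have $H_0=1/x$, $H_1=0$ and $H_2=K:=(1-b)(1+\ln(1/b))$. Under Assumption~\ref{as}, $H_0\ge0\ge H_1$ and $K>0$.
\end{lemma}

\begin{pf}
We have $(1-b)\sigma m=1-b^\sigma$ and $(1-b)\rho b^{\sigma-1}=b^{1-\alpha}-b^\sigma$. For $\alpha\ne1$, $F'(x)=x^{\sigma-1}/(1-\alpha)$, so
\[
\Psi_U=\frac{\sigma m-\rho b^{\sigma-1}}{1-\alpha}x^{-\alpha},\qquad
A=\frac{m-b^{\sigma-1}}{1-\alpha}x^{\sigma-1},\qquad
B=\frac{1-m}{1-\alpha}x^{\sigma-1}.
\]
Substitution gives the three formulas. In $H_1$, the terms with $\rho b^{\sigma-1}$ cancel because $\alpha-(1-\gamma)+(\sigma-1)=0$. For $\alpha=1$ and $\gamma=0$, put $z=\ln(1/b)/(1-b)$ and substitute $\Psi_U=z/x$, $A=z-1$, $B=1-bz$.

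Assumption~\ref{as} gives $\sigma\le\alpha\sigma\le(1-\gamma)\rho\le\rho$, which yields the signs of $H_0$ and $H_1$. Finally, $D_U>0$ and $B\ge0$, so $K>0$.
\end{pf}

Free growth during a time $h$ acts on value functions by
\[
\Gr_hV(x)=\int_0^hU(\phi_t(x))\,dt+V(\phi_h(x))=(V+F)(\phi_h(x))-F(x).
\]

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{as}, if $V\in\K$ and $h\ge0$, then $\Gr_hV\in\K$ and
\begin{equation}\label{eq:Dgrowth}
D_{\Gr_hV}(x)\le D_V(\phi_h(x))+Khx^{1-\alpha}.
\end{equation}
\end{lemma}

\begin{pf}
We have $\Gr_hV+F=(V+F)\circ\phi_h$. This is a convex function of an affine one if $\gamma=0$, and a convex nonincreasing function of a concave increasing one if $\gamma>0$. So $\Gr_hV$ has property (b), and therefore satisfies (\ref{eq:chord}).

For the rest we may assume that $V$ is smooth. Indeed, for $z>0$ the function $z^{-\sigma}F(zx)-F(x)$ is constant in $x$, or affine if $\alpha=1$ and $\gamma=0$. Hence $z^{-\sigma}V(z\,\cdot)\in\K$. Averaging over $z$ with smooth densities concentrating at $1$ gives smooth members of $\K$ that converge to $V$ pointwise.

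Write $v(h,x)=\Gr_hV(x)$, and let $D(h,x)$ and $\Psi(h,x)$ be the corresponding differences. The operator $\T=\partial_h-x^\gamma\partial_x$ is the derivative along the curve $t\mapsto(t,\phi_{h-t}(x))$, which joins $(0,\phi_h(x))$ to $(h,x)$. From $\T v=U$ we obtain
\begin{align}
\T D&=D_U-(1-b)\rho x^\gamma v_x(h,bx),\label{eq:TD}\\
\T\Psi&=\Psi_U+x^{\gamma-1}\bigl[\Psi-\rho v_x(h,bx)\bigr].\label{eq:TPsi}
\end{align}
The upper bound in (\ref{eq:chord}) gives
\begin{equation}\label{eq:bracket}
\Psi-\rho v_x(h,bx)\ge(1-\rho)\Psi-\rho A .
\end{equation}
Thus $\T\Psi\ge(1-\rho)x^{\gamma-1}\Psi+H_0$. Since $H_0\ge0$ and $\Psi(0,\cdot)\ge0$, integration along the curves gives $\Psi\ge0$.

Next, differentiate (\ref{eq:TPsi}) in $x$:
\[
\T\Psi_x=(1+\gamma)x^{\gamma-1}\Psi_x+\Psi_U'
-(1-\gamma)x^{\gamma-2}\bigl[\Psi-\rho v_x(h,bx)\bigr]-\rho bx^{\gamma-1}v_{xx}(h,bx).
\]
The bracket is at least $-\rho A$ by (\ref{eq:bracket}), and $-v_{xx}\le F''$ by (b). Therefore
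\[
\T\Psi_x\le(1+\gamma)x^{\gamma-1}\Psi_x+H_1 .
\]
Since $H_1\le0$ and $\Psi_x(0,\cdot)\le0$, we get $\Psi_x\le0$. So $\Gr_hV\in\K$.

Finally, (\ref{eq:chord}) gives $v_x\ge-B$, so (\ref{eq:TD}) yields $\T D\le Kx^{1-\alpha}$. Integrating along the curve and using $\alpha\ge1$ gives (\ref{eq:Dgrowth}).
\end{pf}

Now suppose that a user may apply impulses and is then charged $\lambda$ per unit of rate. Given $\theta>0$, we choose the price that makes a user with rate $\theta$ indifferent:
\[
\lambda=\Psi_V(\theta),\qquad \Pc_\theta V(x)=\max_{n\ge0}\bigl[V(b^nx)-\lambda b^nx\bigr].
\]

\begin{lemma}\label{lem:price}
Under Assumption~\ref{as}, let $V\in\K$. The maximum is attained at every $n$ such that $b^nx\le\theta$ and either $n=0$ or $b^{n-1}x\ge\theta$. Moreover, $\Pc_\theta V\in\K$,
\begin{equation}\label{eq:PsiP}
\Psi_{\Pc_\theta V}=(\Psi_V-\lambda)^+,
\end{equation}
and $\Pc_\theta V(x)-V(x)+\lambda x$ is nondecreasing in $x$ with values in $[0,\lambda x]$.
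\end{lemma}

\begin{pf}
Passing from $n$ to $n+1$ changes the bracket by $(1-b)b^nx(\lambda-\Psi_V(b^nx))$. This is nonnegative if $b^nx\ge\theta$ and nonpositive if $b^nx\le\theta$. The first assertion follows, and so does the identity
\[
\Pc_\theta V(x)-V(x)+\lambda x=\sum_{n\ge0}(1-b)b^nx\,(\lambda-\Psi_V(b^nx))^+,
\]
which gives the last assertion. We have $\Pc_\theta V(x)=V(x)-\lambda x$ for $x\le\theta$ and $\Pc_\theta V(x)=\Pc_\theta V(bx)$ for $x\ge\theta$. This gives (\ref{eq:PsiP}) and property (a). For (b), write
\[
\Pc_\theta V(x)+F(x)=\max_{n\ge0}\Bigl[(V+F)(b^nx)+\bigl(F(x)-F(b^nx)\bigr)-\lambda b^nx\Bigr].
\]
The middle term equals $(1-b^{n\sigma})F(x)$ up to a constant, or up to an affine function if $\alpha=1$ and $\gamma=0$. Since $\sigma\ge0$ and $\lambda\ge0$, each bracket is convex, and it is nonincreasing if $\gamma>0$.
\end{pf}

Fix a scenario, times $t_1<\dots<t_p$ with $c(t_j)<\infty$, and arbitrary numbers $\theta_j>0$. We define a \emph{current function} $V$ by going backwards through the scenario, starting from $V=0$ at its end.
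\begin{itemize}
\item Across an interval of length $h$ without events, replace $V$ by $\Gr_hV$.
\item Across the impulse stage at $t_j$, record $V_j=V$ and $\lambda_j=\Psi_{V_j}(\theta_j)$, and replace $V$ by $\Pc_{\theta_j}V_j$.
\item Across the arrival of user $k$, record $v_k=V(e_k)$ and leave $V$ unchanged.
\item Across the $i$th departure, from a population of $n_i$ users, record $g_i=V$ and replace $V$ by $(1-1/n_i)g_i$.
\end{itemize}
Under Assumption~\ref{as}, all these functions belong to $\K$, and $\lambda_j\ge0$. For a given trajectory, let $k_i$ be the user leaving at the $i$th departure, and put
\[
Z=\sum_i\Bigl[g_i(x_{k_i})-\frac1{n_i}\sum_kg_i(x_k)\Bigr],
\]
where the rates are taken just before that departure.

\begin{prop}\label{prop:dual}
Under Assumption~\ref{as}, the following assertions hold.
\begin{itemize}
\item[(a)] $J_R\le\sum_kv_k+\sum_j\lambda_jc(t_j)$.
\item[(b)] Every trajectory that follows the thresholds $(t_j,\theta_j)$ satisfies
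\[
\int_0^T\sum_kU(x_k(t))\,dt=\sum_kv_k+\sum_j\lambda_jX(t_j)-Z .
\]
\end{itemize}
\end{prop}

\begin{pf}
Run any policy forwards. Let $\Phi$ be the utility collected so far, minus the payments $\lambda_jX(t_j)$ made so far, plus $\sum_kV(x_k)$ with the current $V$. Initially $\Phi=0$, and at the end $\Phi$ is the total utility minus the total payment.

By the definition of $\Gr_h$, $\Phi$ is constant during growth. An impulse outside the times $t_j$ does not increase $\Phi$, because $D_V\ge0$. The impulses and the payment at $t_j$ do not increase it, by the definition of $\Pc_{\theta_j}$. By Lemma~\ref{lem:price} they leave it unchanged if the thresholds are followed. The arrival of user $k$ adds $v_k$. The $i$th departure subtracts the $i$th term of $Z$. This proves (b).

For (a), each term of $Z$ has conditional mean zero given the past. The process $\Phi$ is bounded above, because the rates are bounded above and $V(bx)\le V(x)$. We may therefore take expectations step by step, which gives $J(u)-\sum_j\lambda_jE^u[X(t_j)]\le\sum_kv_k$. Now use $\lambda_j\ge0$ and the relaxed constraint.
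\end{pf}

\section{Index policy for a time-varying hard constraint}\label{sec:hard}

Assumption~\ref{as} is in force in this section. Take any realization of the index policy and apply Proposition~\ref{prop:dual} to its thresholds. Part (a) holds for every choice of the numbers $(t_j,\theta_j)$, so it holds for the realized ones. Together with part (b) and (\ref{eq:slack}), it gives
\begin{equation}\label{eq:basic}
J_R-\int_0^T\sum_kU(x_k(t))\,dt\le(1-b)\sum_j\lambda_j\theta_j+Z .
\end{equation}

The number of epochs grows with the number of users, but the sum in (\ref{eq:basic}) does not. To see this, put
\[
\xi_1=\theta_1,\qquad \xi_j=\min\{\theta_j,\phi_{t_j-t_{j-1}}(\xi_{j-1})\},\qquad
\omega=\max\Bigl\{1,\max_{k:\,r_k>0}\frac{e_k}{s}\Bigr\}.
\]
Note that $\omega=1$ if all users are present from time $0$, or if newcomers start at rates at most $s$.

\begin{lemma}\label{lem:tel}
We have $s\le\xi_j\le\theta_j\le\omega\xi_j$. For $j_1\le j_2$,
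\begin{equation}\label{eq:tel}
(1-b)\sum_{j=j_1}^{j_2}\lambda_j\xi_j\le D_{V_{j_2}}(\xi_{j_2})+Ks^{1-\alpha}(t_{j_2}-t_{j_1}).
\end{equation}
Consequently, $(1-b)\sum_j\lambda_j\theta_j\le\omega Ks^{1-\alpha}T$.
\end{lemma}

\begin{pf}
For some $i\le j$ we have $\xi_j=\phi_{t_j-t_i}(\theta_i)\ge s$. If $i=j$, then $\theta_j=\xi_j$. If $i<j$, all rates at $t_i$ are at most $\theta_i$, and all later entry rates are at most $\omega\theta_i$. Hence $\theta_j\le\phi_{t_j-t_i}(\omega\theta_i)\le\omega\xi_j$.

Put $d_j=D_{V_j}(\xi_j)$. Since $\xi_j\le\theta_j$, we have $(1-b)\lambda_j\xi_j\le d_j$. For $j\ge2$ let $y=\phi_{t_j-t_{j-1}}(\xi_{j-1})$. By (\ref{eq:PsiP}),
\[
D_{\Pc_{\theta_j}V_j}(y)=d_j-(1-b)\lambda_j\xi_j .
\]
Indeed, either $y=\xi_j\le\theta_j$, or $y>\theta_j=\xi_j$ and both sides vanish. Going backwards across a departure does not increase $D_V$. So (\ref{eq:Dgrowth}) gives
\[
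d_{j-1}\le d_j-(1-b)\lambda_j\xi_j+Ks^{1-\alpha}(t_j-t_{j-1}).
\]
Summing over $j_1<j\le j_2$ and adding $(1-b)\lambda_{j_1}\xi_{j_1}\le d_{j_1}$ proves (\ref{eq:tel}). The last assertion follows because (\ref{eq:Dgrowth}) also gives $d_p\le Ks^{1-\alpha}(T-t_p)$.
\end{pf}

\subsection{The case without departures}

Here $Z=0$, so (\ref{eq:basic}) and Lemma~\ref{lem:tel} prove the following.

\begin{theorem}\label{thm:nodep}
Under Assumption~\ref{as}, in every scenario without departures,
\[
J_R-J(u_{ind})\le\omega Ks^{1-\alpha}T .
\]
In particular, for AIMD with proportional fairness and a fixed population,
\[
J_R-J(u_{ind})\le(1-b)\bigl(1+\ln(1/b)\bigr)T .
\]
\end{theorem}

The bound does not depend on the number of users, on the initial state, or on the variation of $c$. It contains no transient term. Since $u_{ind}$ does not use $T$, the bound holds for all horizons at once and passes to time averages. Rescaling time shows that it is the same for every speed $a$.

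The right end of the interval has a consequence that does not involve fairness at all. Let $I(u)$ be the expected number of impulses, that is, of congestion signals, sent by $u$.

\begin{corollary}
Let $\gamma\in[0,1)$ and $b\in(0,1)$ be arbitrary. In every scenario without departures, every policy $u$ satisfying the relaxed constraint obeys
\[
I(u_{ind})\le I(u)+\omega\bigl(1+\rho s^{\gamma-1}T/b\bigr).
\]
\end{corollary}

\begin{pf}
Take $\alpha=2-\gamma$, so that $F=-\ln x/(1-\gamma)$. Put $\kappa=\ln(1/b)/(1-\gamma)$. Then $-F\in\K$, $D_{-F}=\kappa$ and $K=\kappa\rho/b$. Start the backward construction from $-F$ instead of $0$. This adds $-\sum_kF(x_k(T))$ to the utility in Proposition~\ref{prop:dual}, and adds $\kappa$ to the bound on $d_p$. Since $F(x_k)$ has time derivative $U(x_k)$ and jumps by $\kappa$ at each impulse, the modified performance is $-\sum_kF(e_k)-\kappa I(u)$. Hence $\kappa(I(u_{ind})-I(u))\le\omega(\kappa+Ks^{\gamma-1}T)$.
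\end{pf}

\subsection{The case with departures}

The functions $g_i$ now depend on the realized thresholds, and hence on who leaves at the $i$th and later departures. So $E[Z]$ need not vanish. We bound it using the regularity of the class $\K$.

Let $N^-(t,t')$ be the number of departures in $(t,t']$. To obtain a bound linear in $T$, we use the following condition with a parameter $\tau>0$:
\begin{equation}\label{eq:bottle}
\bigl(N(t)-N^-(t,t+\tau)\bigr)\,\phi_\tau(0)\ge c(t+\tau),\qquad 0\le t\le T-\tau .
\end{equation}
It says that the users who stay for a time $\tau$ would fill the link if left uncontrolled. \emph{It is void when $\tau>T$.} For AIMD with $N(t)\ge N$ and $c(t)\le\bar cN$, it holds with $\tau=2\bar c$ if at most $N/2$ users leave in each interval of length $\tau$.

\begin{theorem}\label{thm:dep}
Let Assumption~\ref{as} hold. Consider an $R$-bounded scenario that satisfies (\ref{eq:bottle}) and has at most $d$ departures in each interval $[i,i+1)$, $i=0,1,\dots$ Then
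\[
J_R-J(u_{ind})\le C(T+1)\bigl(1+\sqrt d\,\ln(d+2)\bigr),
\]
where $C$ depends only on $\alpha,\gamma,b,R,\tau$.
\end{theorem}

\begin{pf}
Below, $C$ denotes various constants of this kind. Since $\omega\le R^2$, by (\ref{eq:basic}) and Lemma~\ref{lem:tel} it suffices to bound $E|Z|$. We may assume $d\ge1$.

\emph{Bounds on rates and prices.} Put $\bar\theta=\phi_\tau(0)/b$. Every interval $(t,t+\tau]\subset[0,T]$ contains an epoch with $\theta_j\le\bar\theta$. Otherwise each user present throughout would end the interval with a rate of at least $\phi_\tau(0)$, whether or not it received an impulse. By (\ref{eq:bottle}) this would contradict $X(t+\tau)<c(t+\tau)$. It follows that all rates under $u_{ind}$ lie in
\[
[\underline x,\overline x]=\bigl[\,b/R,\ \phi_\tau(\max\{R,\bar\theta\})\,\bigr].
\]

Choose $\tau'$ with $\phi_{\tau'}(0)=\bar\theta$. Start the flow from any rate $x$ at any time. Within a time $\tau'+\tau$ it meets either the horizon or an epoch whose threshold it exceeds. There the current difference $D_V$ vanishes, in the second case by (\ref{eq:PsiP}). Going backwards, epochs and departures do not increase $D_V$. So (\ref{eq:Dgrowth}) gives
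\[
0\le D_V(x)\le K(\tau+\tau')x^{1-\alpha}
\]
for every current function $V$. By (\ref{eq:tel}), the prices in any unit time interval then sum to at most $C$. By (\ref{eq:chord}), the monotone function $(V+F)'$ is bounded by $C$ on $[\underline x,\overline x]$.

\emph{Expansion of the value functions.} Expand $V$ on $[\underline x,\overline x]$ in the functions
\[
\chi_l(x)=\cos\frac{\pi l(x-\underline x)}{\overline x-\underline x},\qquad l\ge0,
\]
and let $\widehat V(l)$ be the coefficients. The constant term does not contribute to $Z$, so let $l\ge1$. One integration by parts shows that a function of total variation $\delta$ has $l$th coefficient at most $C\delta/l$ in absolute value. Since $V'$ is bounded and has total variation at most $C$, two integrations by parts give $|\widehat V(l)|\le C/l^2$. In particular, the series converges uniformly.

We claim that the total variation \emph{in time} of $\widehat V(l)$ over a unit interval is at most $C/l$. During growth, $\partial_h\Gr_hV=x^\gamma(\Gr_hV+F)'$ almost everywhere. This function has variation at most $C$ in $x$, so $\widehat V(l)$ moves at speed at most $C/l$. At epoch $j$, the increment of $V$ has variation at most $2\lambda_j\overline x$ by Lemma~\ref{lem:price}, so $\widehat V(l)$ jumps by at most $C\lambda_j/l$. These two kinds of change add up to at most $C/l$. In backward time a departure moves $\widehat V(l)$ towards zero. The changes due to departures therefore add up to at most $\sup|\widehat V(l)|$ plus the total of the other changes. This proves the claim.

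\emph{Summation.} Number the departures in a given unit interval by $i=1,\dots,d'$, where $d'\le d$. Put
\[
M_n(l)=\sum_{i\le n}\Bigl[\chi_l(x_{k_i})-\frac1{n_i}\sum_k\chi_l(x_k)\Bigr].
\]
This is a martingale in $n$. Its increments are bounded by $2$ and have conditional variance at most $1$. Doob's inequality gives $E\max_n|M_n(l)|\le2\sqrt d$. The contribution of this interval to $Z$ is
\[
\sum_{l\ge1}\ \sum_{i\le d'}\widehat g_i(l)\bigl(M_i(l)-M_{i-1}(l)\bigr).
\]
Summation by parts and the claim bound the inner sum by $(C/l)\max_n|M_n(l)|$ in absolute value. This holds for each realization, so the dependence of $g_i$ on the future does no harm. The inner sum is also at most $Cd/l^2$ in absolute value. Using the first bound for $l\le d$ and the second for $l>d$, we find that the expected absolute contribution is at most $C\sqrt d\ln(d+2)+C$. There are at most $T+1$ intervals.
\end{pf}

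Thus, if (\ref{eq:bottle}) holds with a fixed $\tau$, a population of order $N$ may be renewed at a rate of order $N$. The loss per user and per unit time is still $O(N^{-1/2}\ln N)$, uniformly in $T\ge1$.

\section{Sharpness of the fairness interval}\label{sec:sharp}

Suppose now that Assumption~\ref{as} fails. We construct a future for which a smaller rate is cheaper to reduce than a larger one. It consists of a drop in capacity followed by a long uncongested period.

For an integer $q\ge0$ and $L>0$, put $\Gamma(x)=(\Gr_L0)(b^qx)$. This is the utility of a user who receives $q$ impulses and then grows freely for a time $L$. The function $\Gamma$ is smooth, increasing and strictly concave, because each $U\circ\phi_t$ is. Put
\[
\lambda=\Psi_\Gamma(1)>0,\qquad W(x)=\Gamma(x)-\lambda x,\qquad
S(x)=\Psi_U(x)-\rho x^{\gamma-1}W'(bx).
\]

\begin{lemma}\label{lem:S}
If Assumption~\ref{as} fails, then $S'(1)>0$ for some $q$ and $L$.
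\end{lemma}

\begin{pf}
We have $S'(1)=\Psi_U'(1)+\rho\Lambda(\Gamma)$, where
\[
\Lambda(\Gamma)=(1-\gamma)\bigl(\Gamma'(b)-\Psi_\Gamma(1)\bigr)-b\Gamma''(b)
=-(1-\gamma)\int_b^1\frac{1-y}{1-b}\,\Gamma''(y)\,dy-b\Gamma''(b).
\]
The functional $\Lambda$ is linear and continuous in $\Gamma''\in C[b,1]$, and it is positive when $\Gamma''<0$. Also, $\Psi_U'(1)+\rho\Lambda(-F)=H_1(1)$. Differentiation gives
\[
(\Gr_L0)''(x)=x^{-2\gamma}\phi_L(x)^{\gamma-\alpha}-\gamma x^{-\gamma-1}U(\phi_L(x))-F''(x).
\]
If $\alpha>1$ or $\gamma=0$, this tends to $-F''$ locally uniformly as $L\to\infty$. There are three cases.

(a) Either $1<\alpha<\alpha_-$, or $\gamma=0$ and $\alpha<1$. With $q=0$ we get $S'(1)\to H_1(1)$. This is positive by Lemma~\ref{lem:id}. In the second subcase it equals $m(1-\alpha)$.

(b) $\gamma>0$ and $\alpha\le1$. Take $q=0$. Then $U(\phi_L(1))\to\infty$ and $\Gamma''(x)/U(\phi_L(1))\to-\gamma x^{-\gamma-1}$ uniformly on $[b,1]$. Hence $S'(1)\to\infty$.

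(c) $\alpha>2-\gamma$. Then $\sigma<0$ and $F''>0$. As $L\to\infty$ we have $\Gamma''\to-b^{q\sigma}F''$, so $S'(1)\to\Psi_U'(1)+\rho b^{q\sigma}\Lambda(-F)$. This is positive for large $q$.
\end{pf}

Fix such $q$ and $L$. Since $W$ is strictly concave and $W(b)=W(1)$, we have $W\ge W(1)$ exactly on $[b,1]$. So the maximum in
\[
\overline W(x)=\max_{i\in\mathbb Z}W(b^ix)
\]
is attained whenever $b^ix\in[b,1]$. Choose $1<y_1<y_2<1/b$ with $S(y_1)<S(y_2)$. For small $h$ and $y\in\{y_1,y_2\}$, both $b\phi_h(y)$ and $\phi_h(by)$ lie in $(b,1)$. With $v=\Gr_h\overline W$ we therefore get
\[
D_v(y)=hD_U(y)+W(b\phi_h(y))-W(\phi_h(by))+O(h^2)=h(1-b)yS(y)+O(h^2).
\]
Fix $h$ so small that $\phi_h(y_0)=1$ for some $y_0>0$, and
\begin{equation}\label{eq:rev}
\varepsilon:=(1-b)y_1\bigl(\Psi_v(y_2)-\Psi_v(y_1)\bigr)>0 .
\end{equation}

Scenario $\mathcal S_n$ has horizon $h+L$, no departures, and $5n$ users who all arrive at time $0$. Group $0$ consists of $3n$ users with rate $y_0$. Groups $1$ and $2$ consist of $n$ users each, with rates $y_1$ and $y_2$. The capacity is infinite except that
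\[
c(0)=\sum_ke_k-n(1-b)y_1,\qquad c(h)=b^q\bar c,\quad\text{where }\bar c=\tfrac52n(1+b).
\]
Scenario $\mathcal S_n'$ is the same, except that everybody leaves at time $h$. Both are $R$-bounded with $R$ independent of $n$.

\begin{prop}\label{prop:lower}
Suppose Assumption~\ref{as} fails. There is a constant $C$ such that, for every $n$ and every online policy, the regrets $\Delta_n$ in $\mathcal S_n$ and $\Delta_n'$ in $\mathcal S_n'$ satisfy
\[
\Delta_n+C\Delta_n'\ge\varepsilon n-C .
\]
For the index policy $\Delta_n'$ is bounded, so its regret is linear in $n$ already for a fixed population.
\end{prop}

\begin{pf}
We may assume that $\Delta_n'$ is finite. Put $\Sigma=\sum_kv(e_k)+\lambda\bar c$.

\emph{A clairvoyant policy in $\mathcal S_n$.} Apply one impulse to each user of group $1$ at time $0$, and one to each user of group $2$ at time $h$. These $2n$ rates then lie in $(b,1)$, and group $0$ has rate $1$. Since $3nb+2n<\bar c<3n+2nb$, reducing a suitable part of group $0$ brings the load into $(\bar c-1,\bar c]$. Then give everybody $q$ more impulses. A user whose rate before these last impulses is $y\in[b,1]$ earns $\Gamma(y)=\overline W(y)+\lambda y$ afterwards. Hence, in $\mathcal S_n$,
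\begin{equation}\label{eq:clair}
J_H\ge\Sigma-n(1-b)y_1\Psi_v(y_1)-\lambda .
\end{equation}

\emph{The online policy in $\mathcal S_n'$.} Let $w=\Gr_h0$. It is increasing and strictly concave, so $\Psi_w$ is positive and strictly decreasing. Put $\mu=\Psi_w(y_2)$, $\ell_0=\mu(c(0)-X(0))\ge0$ and, for $k\ge1$,
\[
\ell_k=\Bigl[w(e_k)-w(x_k(0))-\mu\bigl(e_k-x_k(0)\bigr)\Bigr]+\Bigl[w(x_k(0))-\int_0^hU(x_k(t))\,dt\Bigr].
\]
Call user $k$ regular if it receives no impulse at time $0$, or if it belongs to group $2$ and receives exactly one. An impulse at rate $y\le y_2$ adds $(1-b)y(\Psi_w(y)-\mu)$ to the first bracket. So this bracket vanishes for regular users, and is at least a positive constant for all others. The second bracket is nonnegative.

In $\mathcal S_n'$ we have
\[
J(u)=\sum_kw(e_k)-\mu n(1-b)y_1-E\sum_{k\ge0}\ell_k .
\]
The index policy reduces $\lfloor ny_1/y_2\rfloor+1\le n$ users of group $2$ once at time $0$, and does nothing else before $h$. For it, $\sum_{k\ge0}\ell_k\le\mu y_2$. So its regret in $\mathcal S_n'$ is at most $\mu y_2$, and every online policy satisfies
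\begin{equation}\label{eq:ell}
E\sum_{k\ge0}\ell_k\le\Delta_n'+\mu y_2 .
\end{equation}
The $\ell_k$ depend only on the trajectory on $[0,h)$. Hence (\ref{eq:ell}) also holds in $\mathcal S_n$.

\emph{The online policy in $\mathcal S_n$.} Put $\nu=\Psi_v(y_2)$. We claim that, for a constant $C$,
\begin{equation}\label{eq:user}
\int_0^hU(x_k(t))\,dt+W(b^{-q}x_k(h))-\nu x_k(0)\le v(e_k)-\nu e_k+C\ell_k .
\end{equation}
The left side is bounded above, so (\ref{eq:user}) holds for users who are not regular once $C$ is large.

For a regular user, $y=x_k(0)$ takes one of four values, and $v(y)-\nu y=v(e_k)-\nu e_k$. Let $t'$ be the time of its first impulse in $(0,h)$, with $t'=h$ if there is none. On $(t',h)$ its utility is below $U(\phi_t(y))$ by at least a positive constant. Hence $h-t'\le C\ell_k$. Suppose it receives $i$ impulses in $(0,h]$. Growth speeds are bounded, so both $x_k(h)$ and $b^i\phi_h(y)$ lie between $b^i\phi_{t'}(y)$ and $b^i\phi_{t'}(y)+C(h-t')$. The function $\max\{W,W(1)\}$ is Lipschitz on $(0,\infty)$ and does not exceed $\overline W$. Therefore
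\[
W(b^{-q}x_k(h))\le\overline W(\phi_h(y))+C(h-t').
\]
Since $\int_0^hU(x_k(t))\,dt\le w(y)$ and $v=w+\overline W\circ\phi_h$, the claim follows.

After time $h$, user $k$ earns at most $\Gamma(b^{-q}x_k(h))$, and $b^{-q}X(h)\le\bar c$. Sum (\ref{eq:user}) over $k$ and use $\sum_ke_k-X(0)=n(1-b)y_1+\ell_0/\mu$. This gives
\[
J(u)\le\Sigma-n(1-b)y_1\Psi_v(y_2)+C\,E\sum_{k\ge0}\ell_k .
\]
Combining this with (\ref{eq:rev}), (\ref{eq:clair}) and (\ref{eq:ell}) finishes the proof.
\end{pf}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider identical users with $\gamma\in[0,1)$ and $b\in(0,1)$, and let $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\alpha_-\le\alpha\le2-\gamma$, with $\alpha_-$ given by (\ref{eq:alpha}).
\item[(b)] The index policy is universally asymptotically optimal.
\item[(c)] Some online policy is universally asymptotically optimal.
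\end{itemize}
When they hold, the regret of the index policy is $O(\sqrt N\ln N)$ for fixed $T$ and $R$, and it is $O(1)$ in scenarios without departures.
\end{theorem}

\begin{pf}
If (a) holds, apply Theorem~\ref{thm:dep} with $\tau=T+1$ and $d=N$, and Theorem~\ref{thm:nodep}. This gives (b) and the two rates. Clearly (b) implies (c). If (a) fails, Proposition~\ref{prop:lower} shows that (c) fails.
\end{pf}

\section{Heterogeneous users and several constraints}\label{sec:net}

The restriction to identical users in Theorem~\ref{thm:main} cannot simply be dropped, even by changing the policy.

\begin{prop}
Let Assumption~\ref{as} hold, and let users have one of two speeds, $a=1$ or $a=a'>1$. Then no online policy is universally asymptotically optimal.
\end{prop}

\begin{pf}
Let $\psi_{a,h}=\Psi_V$ for $V(x)=\int_0^hU(\phi_{at}(x))\,dt$. It is positive and decreasing. Since $\alpha>\gamma$, the difference $U(\phi_t(1))-U(\phi_t(b))$ is strictly decreasing in $t$. Hence $\psi_{a',1}(1)<\psi_{1,1}(y)$ for some $y>1$. As $h\to0$, $\psi_{a,h}/h$ tends to the strictly decreasing function $\Psi_U$. Hence $\psi_{1,h}(y)<\psi_{a',h}(1)$ for some $h<1$.

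Take $T=1$, $n$ slow users with rate $y$, and $n$ fast users with rate $1$. Let $c(0)=n(y+b)$ and $c=\infty$ afterwards. In one scenario everybody stays, and in the other everybody leaves at time $h$. An amount $n(1-b)$ must be released at time $0$. Each unit released by a user costs at least the value of $\psi$ at its initial rate. A clairvoyant policy pays the smaller of the two values per unit, up to $O(1)$ in total. Under an online policy, one group supplies at least half of the amount in expectation, and it is the same group in both scenarios. In the scenario where this group is the more expensive one, the regret is linear in $n$.
\end{pf}

Because Theorem~\ref{thm:nodep} puts no limit on the variation of the capacity, it still applies within each class of a heterogeneous network. Consider $M$ classes without departures. Class $i$ has its own arrivals, parameters $a_i,b_i,\gamma_i,\alpha_i$, and a weight $\pi_i>0$ in the objective. The class loads $X_i$ must satisfy
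\begin{equation}\label{eq:net}
\sum_{i=1}^MQ_{li}X_i(t)\le c_l(t)\qquad\text{for every link $l$ and every $t$},
\end{equation}
where $Q$ is a nonnegative routing matrix.

\begin{theorem}\label{thm:net}
Suppose that every class satisfies Assumption~\ref{as}. Let $u$ be any policy that satisfies (\ref{eq:net}) in expectation. Give class $i$ the budget $E^u[X_i(t)]$ (or $\infty$ while the class is empty), and run the index policy in each class with its budget as capacity. The resulting policy $u'$ satisfies (\ref{eq:net}) at all times, and
\[
J(u)-J(u')\le T\sum_{i=1}^M\pi_i\omega_iK_is_i^{1-\alpha_i},
\]
where $\omega_i,K_i,s_i$ are the constants of class $i$ with its budget. For AIMD classes with proportional fairness and fixed populations, the bound is $T\sum_i\pi_i(1-b_i)(1+\ln(1/b_i))$.
\end{theorem}

\begin{pf}
The budgets are right-continuous by dominated convergence. Each $s_i$ is positive, because on every trajectory of $u$ the rates have a positive infimum. So each class with its budget is a scenario, and in it $u$ satisfies the relaxed constraint. Apply Theorem~\ref{thm:nodep} to each class and add up. Under $u'$ each class load is at most $E^u[X_i(t)]$, which gives (\ref{eq:net}).
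\end{pf}

The last bound in Theorem~\ref{thm:net} depends neither on the number of users nor on the topology or the capacities. Up to this loss, a network controller only has to choose $M$ budgets, and hard constraints cost no more than relaxed ones.

\section{Conclusion and future research}\label{sec:conc}

We have studied identical sublinear G-AIMD users under changing capacity and population, with uniformly chosen departures. The index policy of \cite{APZ} asymptotically matches a clairvoyant controller in all bounded scenarios exactly when $\alpha_-\le\alpha\le2-\gamma$. For other values of $\alpha$, no online policy does. Several questions are left open. Our counterexamples use abrupt changes, so the index policy may remain asymptotically optimal outside the interval when the environment varies slowly enough. We do not know whether the order $\sqrt N\ln N$ with departures can be improved. Departures that depend on the service received, as in file transfers, are not covered. Finally, it would be useful to find the best online choice of the class budgets in Theorem~\ref{thm:net}.

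\begin{thebibliography}{99}

\bibitem{ALJZK} S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{AERT} E.~Altman, R.~El Azouzi, D.~Ros and B.~Tuffin, ``Loss strategies for competing AIMD flows,'' \emph{Computer Networks}, vol.~50, 2006.

\bibitem{AGK} S.~Anand, N.~Garg and A.~Kumar, ``Resource augmentation for weighted flow-time explained by dual fitting,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{AHPZ} K.~Avrachenkov, O.~Habachi, A.~Piunovskiy and Y.~Zhang, ``Infinite horizon optimal impulsive control theory with application to Internet congestion control,'' arXiv:1311.7093, 2013.

\bibitem{APZ} K.~Avrachenkov, A.~Piunovskiy and Y.~Zhang, ``Impulsive control for G-AIMD dynamics with relaxed and hard constraints,'' arXiv:1803.07127, 2018.

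\bibitem{BS} D.~B. Brown and J.~E. Smith, ``Index policies and performance bounds for dynamic selection problems,'' \emph{Management Science}, vol.~66, 2020.

\bibitem{BZ} D.~B. Brown and J.~Zhang, ``Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality,'' \emph{Operations Research}, vol.~70, 2022.

\bibitem{CKSW} M.~Corless, C.~King, R.~Shorten and F.~Wirth, \emph{AIMD Dynamics and Distributed Resource Allocation}. SIAM, 2016.

\bibitem{EDD} J.~Edmonds, S.~Datta and P.~Dymond, ``TCP is competitive against a limited adversary,'' in \emph{Proc. ACM SPAA}, 2003.

\bibitem{GY} N.~Garg and N.~E. Young, ``On-line end-to-end congestion control,'' in \emph{Proc. IEEE FOCS}, 2002.

\bibitem{KSUSM} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Networking}, vol.~26, 2018.

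\bibitem{MW} J.~Mo and J.~Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, 2000.

\bibitem{V} I.~M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol.~26, 2016.

\bibitem{WW} R.~R. Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, 1990.

\bibitem{W} P.~Whittle, ``Restless bandits: activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.

\bibitem{ZJW} G.~Zayas-Cab\'an, S.~Jasin and G.~Wang, ``An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits,'' \emph{Adv. Appl. Probab.}, vol.~51, 2019.

\end{thebibliography}

\end{document}
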